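\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage[centertags]{amsmath}
\title{\textbf{A short proof of the flatness theorem for null-curves in $\mathbb{R}^{2,n}$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Latyshev, Lyakhovich and Sharapov showed that generic null-curves of $\mathbb{R}^{2,n}$, $n\geq 1$, form a flat dynamical system, the least order of flat control being one for $n=2$ and two otherwise. We derive the parametrization from a single rational substitution, and the minimality of its order from a single dimension count.
\end{abstract}

\textbf{0.} Consider $l$ ordinary differential equations $F(x,x')=0$ for $m$ unknowns, in the region where $\mathrm{rank}(\partial F/\partial x')=l$. Such a system is \textit{$p$-flat} if its general solution is expressed through $m-l$ arbitrary functions $y$, which can in turn be recovered from the solution:
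\begin{equation}\label{flat}
x=g(y,y',\ldots,y^{(p)})\,,\qquad y=h(x,x',\ldots,x^{(q)})\,.
\end{equation}
The functions $y$ are the \textit{flat outputs}, and $p$ is the \textit{order of flat control}. As in \cite{LLS}, the definition refers to generic points. That is, $g$ and $h$ are real-analytic on open sets, every curve produced by $g$ is a solution, and (\ref{flat}) holds for all solutions whose jets lie in some non-empty open set. For the parametrizations below this set is also dense.

The problem of solving underdetermined equations without integration was studied by Hilbert \cite{H}, and the notion of flatness was introduced into control theory by Fliess, L\'evine, Martin and Rouchon \cite{FLMR}. For its meaning in gauge theory see \cite{LLS}.

\vspace{3mm}\textbf{1.} Let $\mathbb{R}^{2,n}$, $n\geq 1$, be the space of dimension $m=n+2$ with the scalar product
$$
(x,x)=-x_1^2-x_2^2+x_3^2+\cdots+x_{n+2}^2\,.
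$$
Its null-curves are the solutions of
\begin{equation}\label{null}
(x',x')=0\,,
\end{equation}
and the rank condition of Sec.~0 reads $x'\neq 0$. Our purpose is to give a short proof of the theorem of Latyshev, Lyakhovich and Sharapov \cite{LLS}, including the sharpness of the orders.

\vspace{2mm}\noindent
\textsc{Theorem.} \textit{Let $n\geq 1$. At generic points, equation (\ref{null}) is $1$-flat if $n=2$ and $2$-flat if $n\neq 2$. In neither case can the order be lowered.}

\vspace{2mm}

The only earlier proof known to us is the original one. It constructs a parametrization for $n=1$, extends it to higher dimensions through an auxiliary problem on curves of prescribed length, which brings in a square root, and makes a separate construction for $n=2$. Its lower bound, given for $n>2$, splits into cases, in each of which vector fields annihilating $g$ are found by taking differential consequences or commutators. Here one substitution serves all $n$ (Secs.~2 and 3), and the lower bound needs no cases, vector fields or integrability conditions (Sec.~4).

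Several ingredients are known. For $n=2$ our substitution is a form of the classical four-dimensional formula of de Montcheuil \cite{dM} and Eisenhart \cite{E}; see also \cite{B}, \cite{HSh}, \cite[Sec.~4]{LLS}, \cite{M}. For $n=1$ it gives the formula of Weierstrass \cite{W}. The idea of leaving the surplus coordinates arbitrary is taken from \cite[Sec.~3]{LLS}; we apply it to the four-dimensional formula instead of the three-dimensional one. The opening observation (\ref{ruled}) of Sec.~4 is also in \cite{LLS}, and is an instance of the ruled-manifold argument of Sluis \cite{S} and Rouchon \cite{R}. The count that follows it replaces the rest of the original argument.

\vspace{3mm}\textbf{2.} Let $n\geq 2$. In the coordinates
$$
a=x_1+x_3\,,\quad b=x_1-x_3\,,\quad c=x_2+x_4\,,\quad d=x_2-x_4\,,\quad z=(x_5,\ldots,x_{n+2})
$$
equation (\ref{null}) becomes $a'b'+c'd'=|z'|^2$. Where $a'\neq 0$, it is equivalent to the following pair of equations with one more unknown $s$:
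$$
c'=sa'\,,\qquad b'+sd'=|z'|^2/a'\,.
$$
Replace the unknowns $c$ and $b$ by $u=sa-c$ and $w=b+sd$. The pair turns into
\begin{equation}\label{pair}
u'=s'a\,,\qquad w'=s'd+|z'|^2/a'\,.
\end{equation}
Where $s'\neq 0$, the first equation determines $a$, and the second then determines $d$:
\begin{equation}\label{sol}
a=\frac{u'}{s'}\,,\qquad d=\frac{1}{s'}\left(w'-\frac{|z'|^2}{a'}\right),\qquad c=sa-u\,,\qquad b=w-sd\,.
\end{equation}
Each step is reversible. Thus (\ref{sol}) gives exactly the null-curves with $a'\neq 0$ and $(c'/a')'\neq 0$, in terms of $n+1$ functions $y=(s,u,w,z)$ restricted only by $s'\neq 0$ and $(u'/s')'\neq 0$. The flat outputs are
$$
s=c'/a'\,,\qquad u=sa-c\,,\qquad w=b+sd\,,\qquad z\,.
$$
Second derivatives of $y$ enter (\ref{sol}) only through the term $|z'|^2/a'$, which is absent for $n=2$. Hence the system is $2$-flat for $n>2$ and $1$-flat for $n=2$.

\vspace{3mm}\textbf{3.} The space $\mathbb{R}^{2,1}$ is the hyperplane $c=d$ of $\mathbb{R}^{2,2}$. Replace $w$ by $f=su-w$. By (\ref{pair}), with $z$ absent,
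$$
f'=s'(u+sa-d)=s'(2u+c-d)\,.
$$
So the curve (\ref{sol}) lies in this hyperplane if and only if $u=f'/(2s')$. Inserting this $u$ and $w=su-f$ into (\ref{sol}), we express $x$ through the two flat outputs $s$, $f$ and their first two derivatives. Hence the system is $2$-flat for $n=1$.

\vspace{3mm}\textbf{4.} It remains to bound the order from below. Suppose that the general solution has the form $x=g(y,y')$ with $y\in\mathbb{R}^{m-1}$, and let $I\subset\mathbb{R}^{2,n}$ be the image of the matrix $g_{y'}=\partial g/\partial y'$. The velocity
$$
x'=g_y\,y'+g_{y'}\,y''
$$
is null for every $y''$, so all vectors of $x'+I$ are null. Therefore
\begin{equation}\label{ruled}
I\ \text{is a null-subspace}\qquad\text{and}\qquad x'\in I^\perp\,,
\end{equation}
where a null-subspace means one consisting of null-vectors. We show by counting dimensions that $I^\perp$ is a null-subspace too.

The initial data $(x,x')$, $x'\neq 0$, of null-curves form a manifold of dimension $2m-1$, and the general solution covers an open part of it. Since critical values have measure zero (Sard's theorem), the map $(y,y',y'')\mapsto (x,x')$ has rank $2m-1$ on some non-empty open set. Shrink this set so that $r=\dim I$ is constant. By the constant rank theorem, the pairs $(y,x)=(y,g(y,y'))$ locally form a manifold $\Sigma$ of dimension $m-1+r$. The space $I$ is the tangent space to the slice $y=\mathrm{const}$ of $\Sigma$, so it depends only on the point of $\Sigma$. Consequently,
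$$
E=\{(y,x,\xi)\,:\ (y,x)\in\Sigma\,,\ \ \xi\in I^\perp\}
$$
is a vector bundle over $\Sigma$, and
$$
\dim E=(m-1+r)+(m-r)=2m-1\,.
$$
By (\ref{ruled}), the map $(y,y',y'')\mapsto(y,x,x')$ takes values in $E$. Its rank is at least $2m-1$, so its image is open in $E$. Hence the velocities $x'$, which are null, fill a non-empty open subset of some fibre $I^\perp$. A quadratic form that vanishes on such a set vanishes identically, so this $I^\perp$ is a null-subspace.

A null-subspace meets a definite subspace only at zero, so its dimension is at most $\min(2,n)$. Thus
$$
n+2=\dim I+\dim I^\perp\leq 2\min(2,n)\,,
$$
which forces $n=2$. Order zero is impossible for every $n$, since it would give $I=0$ and make the whole space $I^\perp=\mathbb{R}^{2,n}$ null. The theorem is proved.

\vspace{3mm}
\textsc{Remark 1.} In Sec.~2 one may replace $|z|^2$ by any quadratic form. Hence the generic null-curves of every $\mathbb{R}^{\mu,\nu}$ with $\min(\mu,\nu)\geq 2$ have a rational parametrization of order at most two, with rational flat outputs. For these signatures this answers the rationality question raised in \cite[Remark~2]{LLS}. By the count of Sec.~4, an order less than two requires $\mu+\nu\leq 2\min(\mu,\nu)$, so the order two is minimal when $\mu\neq\nu$. The construction does not apply to the Minkowski spaces $\mathbb{R}^{1,\nu}$ with $\nu\geq 3$.

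\textsc{Remark 2.} Although the theorem does not need it, the conclusion of Sec.~4 holds for any number of functions $y$, provided only that all curves $g(y,y')$ are null and the Jacobi matrix $(g_y,g_{y'})$ has rank $m$ somewhere. Indeed, work where this rank is $m$ and $r$ is constant, and define $\Sigma$ by $m-r$ independent equations $\Phi(y,x)=0$. Then $\ker\Phi_x=I$, and $\Phi_y=-\Phi_xg_y$ has rank $m-r$. For fixed $(y,x)$, the vector $y'$ runs over a submanifold of codimension $r$, on which the map $y'\mapsto\Phi_xx'=-\Phi_yy'$ has rank at least $m-2r$. Varying $y''$ moves $x'$ in the $r$ further directions of $\ker\Phi_x$. So $x'$ again fills an open subset of the $(m-r)$-dimensional space $I^\perp$, and the argument ends as before.

\end{document}
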